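# A UNIVERSAL STATIONARY INFINITE-HORIZON LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each $d$ we construct one stationary discounted linear program, with rational coefficients and bounded variables, that is universal in the following sense. Every nonstationary staircase program with $d$ bounded variables per period, rational data and summable costs is, after scaling, affinely isomorphic to it for a suitable initial state. The isomorphism preserves objective values. The initial state is rational when the data and a bound on the cost tails are computable. We deduce that the optimal values of bounded rational stationary programs are exactly the lower semicomputable real numbers. We also construct such a program that is feasible but has no computable feasible solution. A strictly feasible variant with complete recourse has no computable optimal solution, and no algorithm approaches its optimal set at a computable rate. In particular, no finitely implementable simplex method covers all bounded rational stationary programs.

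**Key words.** countably infinite linear programs, infinite-horizon optimization, simplex method, stationarity, computability

**AMS subject classifications.** 90C05, 90C48, 90C60, 03D78

## 1. Introduction.

Planning problems with no natural final period lead to countably infinite linear programs (CILPs). Examples include multistage planning models [9, 10], Markov decision processes [8, 17] and flows in infinite networks [22, 23]. Many have a *staircase* structure, in which each constraint links two consecutive periods. In a *stationary* program the constraints are the same in every period and the costs change only by discounting. In a *nonstationary* program every period brings new data.

Simplex methods are known for several structured classes [7, 8, 17, 22, 23]. Ghate, Ryan and Smith [6] called for a general theory and named four goals, which we paraphrase.

- (P1) No iteration increases the objective value.
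- (P2) The objective values tend to the optimum.
- (P3) An iteration needs only finite time and finite data.
- (P4) The iterates tend to an optimal solution.

They give sufficient conditions for (P1) and (P2), and Smith and Ryan [25] treat value convergence geometrically. General conditions for (P3) and (P4), rates of convergence, and the construction of a starting solution are left open in [6].

Stationary programs are the obvious place to look for answers. An instance consists of finitely many numbers, so no information about the future is hidden from the algorithm. Under additional conditions such programs even reduce to finite linear programs [11]. One might therefore expect the difficulties of the general theory to come from nonstationarity.

We show that they do not. Our main result, Theorem 6.1, gives for each $d$ a single stationary program whose initial state can be chosen to reproduce any staircase program with $d$ bounded variables per period, rational data and summable costs (up to scaling). The two feasible regions are affinely homeomorphic and the objectives agree. Extreme points, edges and monotone pivot sequences therefore correspond exactly. Computable programs are reproduced from rational initial states. Some bound on the number of variables per period is necessary (Proposition 6.2).

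We then obtain the following results for stationary programs with bounded variables and rational data.

1. Their optimal values are exactly the limits of bounded, nondecreasing, computable sequences of rationals. There are matching descriptions of the finite-dimensional projections of their feasible regions and of sections of their value functions (Theorem 7.2 and Corollary 7.3).
2. One of them is feasible but has no computable feasible solution (Theorem 8.3). On this instance no simplex method with property (P3) can be started.
3. Another has a computable extreme point, but no method with feasible iterates achieves both (P2) and (P3) on it (Theorem 9.1).
4. A third is strictly feasible and has complete recourse. Values can be made to converge geometrically on it. Yet no optimal solution is computable, and no algorithm approaches the optimal set at a computable rate (Theorem 9.2).

The last three statements concern fixed instances, and they exclude even algorithms designed for the instance in question.

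The obstacle to proving such results is convexity. One cannot simply move the data into the state, because products of data and decisions are not linear. Nor can one directly impose a switching rule, because averages of feasible sequences are feasible. We write a computation as a recursion in absolute values, relax it to linear inequalities, and add a discounted budget that only the exact recursion can meet. For item 2 a further idea is needed. Every nonempty effectively closed convex subset of $\mathbb R^k$ contains a computable point [18], so noncomputability cannot be placed in finitely many variables. Infinitely many past decisions must remain open to correction through a state of fixed dimension. Lemma 8.1 achieves this with two variables.

The closest earlier work concerns decision problems. A stationary constraint system is known in program verification as a linear constraint loop [2]. When the initial state is not prescribed, termination is decidable over the reals [28] and undecidable over the integers [16]. Our variables are real and our initial state is prescribed. Balaji et al. [1] simulate time-bounded computations by value iteration, and Löfberg [19] proves that stability of linear model predictive control is undecidable. We know of no earlier isomorphism theorem of the present kind. The pattern of our results comes from tilings of the plane, where there are tile sets without computable tilings [12, 21] and realization theorems for effectively described objects [13, 14]. A related theme in economics is the theorem of Boldrin and Montrucchio [4] that smooth policies of arbitrary shape are optimal for suitable concave programs.

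Several of our tools are borrowed. Storing stacks in real numbers and updating them by piecewise linear maps follows Siegelmann and Sontag [24]. The dynamics in Section 8 are a reflection relation in the sense of [3, 15]. Points on a parabola were used to defeat convex combinations by Monniaux [20]. The diagonalization in Section 8 is a finite injury argument [26].

Sections 2 and 3 give definitions. Section 4 translates a staircase program into a stream of instructions, and Section 5 forces that stream by stationary linear constraints. Section 6 proves universality. Section 7 characterizes feasible sets and optimal values. Section 8 constructs a program without computable solutions, and Section 9 gives examples that bear on (P2)–(P4).

## 2. Preliminaries.

Sets of sequences carry the product topology. A **rational polytope** is a bounded, possibly empty, set given by finitely many linear inequalities with rational coefficients. For a vector $\xi$, we write $|\xi|$ for the vector of absolute values.

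An algorithm is a Turing machine. A real number is **computable** if an algorithm approximates it to any requested accuracy. It is **lower semicomputable** if it is the limit of a nondecreasing computable sequence of rationals. If $H\subseteq\{1,2,\dots\}$ is the halting set, then $\sum_{e\in H}4^{-e}$ is lower semicomputable but not computable [27].

A sequence $x=(x_t)$ of vectors is **computable** if one algorithm, given $t$ and $N$, returns a rational vector within $2^{-N}$ of $x_t$. Iterates $x^1,x^2,\dots$ are **uniformly computable** if one algorithm does this for $x^m_t$, given $m$, $t$ and $N$. We read (P3) as requiring at least uniformly computable iterates. This allows an iterate to be stored implicitly, provided its components can be evaluated.

A compact convex set $K\subseteq\mathbb R^k$ is **effectively closed** if it is the intersection of a computable sequence of rational polytopes.

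## 3. Staircase and stationary programs.

A **staircase program of width $d$**, with initial state $y_0\in[-1,1]^d$, is the problem

$$\min\ g(y)=\sum_{t=1}^\infty c_t^\top y_t\quad\text{subject to}\quad (y_{t-1},y_t)\in Q_t\ \text{ for } t=1,2,\dots\tag{N}$$

Its feasible region is denoted $\mathcal G(y_0)$. We assume throughout:

- (A1) Each $Q_t$ is a rational polytope in $[-1,1]^{2d}$.
- (A2) Each $c_t$ is rational, and $\sum_t\|c_t\|_1\le1$.

The constant 1 is only a normalization. If $\|y_t\|_\infty\le r_t$ for positive rationals $r_t$ with $\sum_t r_t\|c_t\|_1<\infty$, then scaling the variables and the objective gives (A1) and (A2).

Fix rationals $\tau_t\to0$ with $\sum_{s>t}\|c_s\|_1\le\tau_t\le1$. We call (N) **computable** if these can be chosen so that:

- (A3) An algorithm produces $Q_t$, $c_t$ and $\tau_t$ from $t$.

A **stationary program** consists of a rational polytope $P\subseteq\mathbb R^{2n}$ and a vector $c\in\mathbb Q^n$. Given a discount factor $\alpha\in(0,1)$ and an initial state $x_0$, it reads

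$$\min\ f_\alpha(x)=(1-\alpha)\sum_{t=1}^\infty\alpha^{t-1}c^\top x_t\quad\text{subject to}\quad(x_{t-1},x_t)\in P\ \text{ for }t=1,2,\dots\tag{S}$$

We write $\mathcal F(x_0)$ for its feasible region and $f_\alpha^*(x_0)$ for its optimal value. Both (N) and (S) have compact feasible regions and continuous objectives. Shifting the variables and adding slacks puts them in the standard form of [6].

Our first step is to move the objective of (N) into the constraints. Put $D=d+2$, $\hat y_t=(v_t,w_t,y_t)\in[-1,1]^D$ and $\hat y_0=(0,0,y_0)$. Let $\hat Q_t\subseteq[-1,1]^{2D}$ be given by $(y_{t-1},y_t)\in Q_t$, the bound $|w_t|\le\tau_t$, and

$$w_1=v_1-c_1^\top y_1\quad(t=1),\qquad v_t=v_{t-1},\ \ w_t=w_{t-1}-c_t^\top y_t\quad(t\ge2).$$

Let $\hat{\mathcal G}(y_0)$ be the resulting feasible region.

**Lemma 3.1.** *Deleting $v$ and $w$ is a bijection from $\hat{\mathcal G}(y_0)$ onto $\mathcal G(y_0)$. On $\hat{\mathcal G}(y_0)$ we have $v_t=g(y)$ for all $t\ge1$.*

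*Proof.* The equations give $w_t=v_1-\sum_{s\le t}c_s^\top y_s$. Since $\tau_t\to0$, feasibility forces $v_1=g(y)$. Conversely, this choice gives $|v_t|\le1$ and $|w_t|=|\sum_{s>t}c_s^\top y_s|\le\tau_t$. ∎

## 4. Instructions and controllers.

We next express all the polytopes $\hat Q_t$ through a finite set of instructions that depends only on $d$. The instructions act on **registers**

$$R=(h,o,u)\in[-1,1]\times[-1,1]^D\times[-1,1]^D.$$

Here $u$ holds the current decision, $o$ holds the previous one, and $h$ is an accumulator. Each instruction is a rational polytope of pairs $(R,R^+)$ of register values. Registers that are not mentioned stay unchanged.

- WAIT: no change.
- NEXT: $o^+=u$, and $u^+\in[-1,1]^D$ is arbitrary.
- ADD$(\sigma)$, for $\sigma\in\{-1,0,1\}^{2D+1}$: $h^+=h/2+\sigma^\top(o,u,1)/(4D+2)$.
- TEST: $h\le0$ and $h^+=0$.

An **instruction word** is an infinite word $\omega$ in these letters that begins with NEXT and contains no WAIT. A **padding** of $\omega$ inserts finitely many WAITs after each letter.

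**Lemma 4.1.** *For each program (N) there is an instruction word $\omega$, containing NEXT infinitely often, with the following property. Let $\iota_1,\iota_2,\dots$ be a padding of $\omega$, and let $t_k$ be the position of its $k$th NEXT. For any $y_0\in[-1,1]^d$, the map $R\mapsto(u_{t_k})_{k\ge1}$ is a bijection from the set of register sequences satisfying*

$$R_0=(0,0,\hat y_0),\qquad (R_{t-1},R_t)\in\iota_t\quad(t\ge1)$$

*onto $\hat{\mathcal G}(y_0)$. Moreover, $u_t=u_{t_k}$ for $t_k\le t<t_{k+1}$. Under (A3), $\omega$ is computable.*

*Proof.* Write an inequality of $\hat Q_k$ as $a^\top(\hat y_{k-1},\hat y_k,1)\le0$ with $a$ integral. Expand $a=\sum_{l=0}^L2^l\sigma_l$ with $\sigma_l\in\{-1,0,1\}^{2D+1}$. Associate with this inequality the block

$$\text{ADD}(\sigma_0),\ \dots,\ \text{ADD}(\sigma_L),\ \text{TEST}.$$

An ADD never takes $h$ out of $[-1,1]$. Starting from $h=0$, the block reaches its TEST with $h=2^{-L}a^\top(o,u,1)/(4D+2)$. Thus the block can be completed exactly when $a^\top(o,u,1)\le0$, and it returns $h$ to zero.

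For $k=1,2,\dots$, let $\omega$ list NEXT followed by the blocks for $\hat Q_k$. Only the values $u_{t_k}$ are free, and they determine all other register values. The tests impose precisely the constraints of $\hat{\mathcal G}(y_0)$. ∎

The instructions will be issued by a machine with two stacks. A **stack** is an infinite sequence of signs $\pm1$. It is **finite** if it is eventually $+1$, and **empty** if it is identically $+1$. We write $sA$ for the stack $A$ with the sign $s$ placed in front, and $\operatorname{tail}A$ for $A$ with its first sign removed.

**Definition 4.2.** *A **controller** has a finite state set $J$, an initial state $j_0$, and a transition function $\Delta:J\times\{\pm1\}\to J$. Each state has a label, which is an instruction, and one of the types hold, push $+1$, push $-1$, or transfer.*

*A configuration $(j,s,A,B)$ consists of a state, a sign and two stacks. Its successor has state $\Delta(j,s)$, and its sign is the first entry of $A$. Its stacks are*

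$$(A^+,B^+)=\begin{cases}(\operatorname{tail}A,\ B)&\text{if } j\text{ has type hold},\\(\operatorname{tail}A,\ \varepsilon B)&\text{if } j\text{ has type push }\varepsilon,\\(B,\ \text{empty})&\text{if } j\text{ has type transfer}.\end{cases}$$

*The **run on $A_0$** starts at $(j_0,+1,A_0,\text{empty})$. It is **proper** if $A$ is empty whenever the state has type transfer.*

The point of this format is that a stack, once transferred, is read at one sign per step without interruption.

**Lemma 4.3 (Universal controller).** *For each $d$ there is a controller with the following property. For every instruction word $\omega$ there is a stack $A_0$ on which the run is proper and its labels form a padding of $\omega$. If $\omega$ is computable, then $A_0$ can be taken finite, and it can be computed from an algorithm for $\omega$.*

The proof is a standard simulation and is given in the appendix.

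## 5. Forcing a run with linear constraints.

Fix a controller. We construct a stationary system of linear inequalities that has a proper run as its only solution.

Encode a stack by the number $\kappa(A)\in[-2,2]$ determined by

$$\kappa(sA)=s\,(\kappa(A)+6)/4.$$

Both maps on the right are contractions of $[-2,2]$, so $\kappa$ is well defined. We have $1\le|\kappa(A)|\le2$, and the sign of $\kappa(A)$ is the first entry of $A$. Also $\kappa(\operatorname{tail}A)=4|\kappa(A)|-6$, and the empty stack has code 2.

Let $\beta\in(0,\tfrac12]$ be a rational number, to be fixed below. It is unrelated to $\alpha$. Define

$$\Phi(A)=\sum_{i=0}^\infty\beta^i\bigl(2-|\kappa(\operatorname{tail}^iA)|\bigr)\in[0,2].$$

Then $\Phi$ vanishes on the empty stack, and

$$\Phi(A)=2-|\kappa(A)|+\beta\Phi(\operatorname{tail}A),\qquad \Phi(\varepsilon B)=\tfrac14(2-\kappa(B))+\beta\Phi(B).\tag{5.1}$$

Both $\kappa$ and $\Phi$ take rational values on finite stacks.

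Represent a configuration by the vector $X=(e,s,a,b,\varphi)$. Here $e\in\{0,1\}^J$ is the unit vector of the state, $a=\kappa(A)$, $b=\kappa(B)$ and $\varphi=\Phi(B)$. Let $U(X)$ be the vector of the following affine functions of $X$:

$$a\pm\tfrac12,\qquad 2\pm z,\qquad (4e_j-2)\pm z\qquad\bigl(z\in\{1,s,b,\varphi\},\ j\in J\bigr).$$

**Lemma 5.1.** *For all sufficiently small rational $\beta>0$, there are a rational affine map $V$ and a rational affine function $C$ with the following properties.*

*(i) For consecutive configurations of a proper run, the vector $\xi=|U(X)|$ satisfies $X^+=V(\xi)$ and $C(\xi)=-2\Phi(A)+2\beta\Phi(A^+)$.*

*(ii) Every coefficient of the linear part of $C$ lies in $[\tfrac12,\tfrac32]$.*

*(iii) In the $\ell^1$ norm, $U\circ V$ has a Lipschitz constant $\Lambda$ with $\beta\Lambda\le\tfrac18$.*

*Proof.* For $\varepsilon=\pm1$, $|z|\le2$ and $|a|\ge1$, we have

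$$|2\varepsilon+z|+|2\varepsilon-z|=4,\qquad |2\varepsilon+z|-|2\varepsilon-z|=2\varepsilon z,$$

$$|a+\tfrac12|+|a-\tfrac12|=2|a|,\qquad |a+\tfrac12|-|a-\tfrac12|=\operatorname{sign}a.$$

Take $\varepsilon=1$ and $\varepsilon=2e_j-1$. It follows that $|a|$, $\operatorname{sign}a$ and every product $e_jz$ with $z\in\{1,s,b,\varphi\}$ are given by fixed rational linear functions of $\xi$. These functions do not depend on $\beta$. Summing all entries of $\xi$ gives

$$\mathbf 1^\top\xi=2|a|+16(|J|+1).\tag{5.2}$$

In a proper run, $a=2$ at every transfer. Let $\varepsilon_j$ denote the sign pushed by a push state $j$. By (5.1), the successor configuration is

$$\begin{aligned}
e_k^+&=\sum_{(j,\varepsilon):\,\Delta(j,\varepsilon)=k}\tfrac12(e_j+\varepsilon e_js),\qquad s^+=\operatorname{sign}a,\\
a^+&=4|a|-6+\sum_{j\text{ transfer}}e_j(b-2),\\
b^+&=\sum_{j\text{ hold}}e_jb+\sum_{j\text{ push}}\tfrac14\varepsilon_je_j(b+6)+\sum_{j\text{ transfer}}2e_j,\\
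\varphi^+&=\sum_{j\text{ hold}}e_j\varphi+\sum_{j\text{ push}}e_j\bigl(\tfrac14(2-b)+\beta\varphi\bigr).
\end{aligned}$$

Substituting the linear functions above defines $V$. Its coefficients stay bounded as $\beta\to0$, so (iii) holds for small $\beta$.

Let $T(\xi)$ be the linear function that represents $\sum_{j\text{ transfer}}e_j\varphi$. Then

$$\Phi(A)-\beta\Phi(A^+)=2-|a|-\beta T(\xi).$$

Away from transfers this is (5.1), and at a transfer both sides equal $-\beta\varphi$. Set

$$C(\xi)=\mathbf 1^\top\xi-16(|J|+1)-4+2\beta T(\xi).$$

Equation (5.2) gives (i). Since $T$ does not depend on $\beta$, (ii) holds for small $\beta$. ∎

Fix such a $\beta$. Consider the following stationary linear system in the variables $(\xi_t,X_t,\gamma_t)$, all of whose entries are restricted to $[-4,4]$:

$$\xi_t\ge U(X_{t-1}),\quad \xi_t\ge-U(X_{t-1}),\quad X_t=V(\xi_t),\quad \gamma_{t-1}=C(\xi_t)+\beta\gamma_t.\tag{5.3}$$

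The scalar $\gamma_t$ is the remaining budget.

**Proposition 5.2 (Rigidity).** *Let $X_0^*,X_1^*,\dots$ represent a proper run on $A_0$. With the initial state $(\xi_0,X_0,\gamma_0)=(0,X_0^*,-2\Phi(A_0))$, system (5.3) has exactly one solution. In this solution $X_t=X_t^*$ for all $t$.*

*Proof.* By Lemma 5.1(i), a solution is given by $\xi_t^*=|U(X_{t-1}^*)|$, $X_t^*$ and $\gamma_t^*=-2\Phi(A_t)$. All its entries lie in $[-4,4]$.

Take any solution. Since $\gamma_t$ is bounded, the last equation of (5.3) telescopes, and

$$\sum_{t\ge1}\beta^{t-1}C(\xi_t)=\gamma_0=\sum_{t\ge1}\beta^{t-1}C(\xi_t^*).\tag{5.4}$$

Put $\zeta_0=0$ and $\zeta_t=\xi_t-\xi_t^*$ for $t\ge1$. Split $\zeta_t=\mu_t+\rho_t$, where

$$\mu_t=\xi_t-|U(X_{t-1})|\ge0,\qquad \rho_t=|U(X_{t-1})|-|U(X_{t-1}^*)|.$$

We have $\rho_1=0$, and Lemma 5.1(iii) gives $\|\rho_t\|_1\le\Lambda\|\zeta_{t-1}\|_1$. By Lemma 5.1(ii),

$$C(\xi_t)-C(\xi_t^*)\ge\tfrac12\|\mu_t\|_1-\tfrac32\|\rho_t\|_1\ge\tfrac12\|\zeta_t\|_1-2\Lambda\|\zeta_{t-1}\|_1.$$

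Multiply by $\beta^{t-1}$ and sum. All series converge absolutely, so (5.4) yields

$$0\ge\bigl(\tfrac12-2\beta\Lambda\bigr)\sum_{t\ge1}\beta^{t-1}\|\zeta_t\|_1\ge\tfrac14\sum_{t\ge1}\beta^{t-1}\|\zeta_t\|_1.$$

Hence $\xi_t=\xi_t^*$ for all $t\ge1$. The equations in (5.3) then determine $X_t$ and $\gamma_t$. ∎

The register $\varphi$ explains why the budget can be rational. At each transfer it cancels in advance the discounted cost of reading the new stack. The total cost of an infinite run therefore depends only on $\Phi(A_0)$.

## 6. A universal stationary program.

We now combine the two constructions. Let $\pi$ denote projection onto the last $d$ coordinates.

**Theorem 6.1 (Universality).** *For every $d$ there is a stationary program $(P,c)$, of some dimension $n$, with the following property. For every staircase program of width $d$ satisfying (A1) and (A2), there are $z\in\mathbb R^{n-d}$ and times $1=t_1<t_2<\cdots$ such that, for all $y_0\in[-1,1]^d$:*

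*(i) the map $\Pi(x)=(\pi x_{t_k})_{k\ge1}$ is an affine homeomorphism from $\mathcal F(z,y_0)$ onto $\mathcal G(y_0)$;*

*(ii) $c^\top x_t=g(\Pi x)$ for all $x\in\mathcal F(z,y_0)$ and $t\ge1$, so that $f_\alpha(x)=g(\Pi x)$ for every $\alpha\in(0,1)$.*

*If (A3) holds, then $z$ can be taken rational and $(t_k)$ computable. Both can then be computed from the algorithm in (A3).*

*Proof.* Take the controller of Lemma 4.3, and let $x_t=(\xi_t,X_t,\gamma_t,R_t)$. The last $D$ coordinates form the register $u$, whose components we name $(v,w,y)$. Let $c$ select the component $v$.

The polytope $P$ consists of (5.3), the bounds on all variables, and the following coupling constraints. For each state $j$, write the label of $j$ as finitely many rational affine inequalities $\ell(R,R^+)\le0$. For each of them impose

$$\ell(R_{t-1},R_t)\le M\bigl(1-(e_{t-1})_j\bigr).\tag{6.1}$$

Here $M$ is a positive integer that bounds all these functions $\ell$ on the register cube. Thus $P$ and $c$ depend only on $d$.

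Given a staircase program, choose $\omega$ by Lemma 4.1 and $A_0$ by Lemma 4.3. Initialize $(\xi_0,X_0,\gamma_0)$ as in Proposition 5.2, and put $R_0=(0,0,\hat y_0)$. This initial state has the form $(z,y_0)$, with $z$ independent of $y_0$.

By Proposition 5.2, the constraints (5.3) fix $(\xi_t,X_t,\gamma_t)$ for all $t$. In particular, $e_{t-1}$ is the unit vector of the controller's state at step $t-1$. The constraints (6.1) for that state impose its label on $(R_{t-1},R_t)$, and those for all other states are redundant.

The labels form a padding of $\omega$. Lemmas 4.1 and 3.1 therefore show that $\Pi$ is a bijection onto $\mathcal G(y_0)$ and that (ii) holds. The map $\Pi$ is affine and continuous on a compact set, so it is a homeomorphism.

Under (A3), the stack $A_0$ is finite and can be computed. Hence $\kappa(A_0)$, $\Phi(A_0)$ and $z$ are rational and can be computed. The times $t_k$ are found by running the controller. ∎

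An affine homeomorphism preserves faces. Hence (N) has an edge path with any of the properties (P1), (P2) and (P4) exactly when its stationary copy does. As a by-product, feasibility of a rational initial state is undecidable for the fixed polytope $P$: let $Q_t$ be empty when a given Turing machine halts within $t$ steps, and the whole cube otherwise.

The theorem cannot be extended to all CILPs. The unit ball of $\ell^2$ is compact in the product topology and is described by a computable list of rational inequalities, each with finite support.

**Proposition 6.2.** *The unit ball of $\ell^2$ is not affinely isomorphic to the feasible region of a staircase program of any finite width.*

*Proof.* Suppose it is isomorphic to a feasible region $\mathcal G$ of width $d$, and let $y^*$ correspond to its center. Then $\mathcal G-y^*$ is the unit ball of a Hilbert norm on its infinite-dimensional span $W$.

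Choose $d+1$ independent elements of $W$. For large $t$, their restrictions to the first $t$ periods are independent. Some combination $y\in\mathcal G-y^*$ thus has $y_t=0$ and is nonzero before period $t$.

Two feasible sequences that agree in period $t$ can be spliced there. Splicing $y^*+y$ with $y^*$ gives a nonzero $y'\in W$ that vanishes from period $t$ on. Since $W$ is infinite-dimensional, it also contains a nonzero $y''$ that vanishes up to and including period $t$. Scale both to norm one. Splicing again gives $\|y'\pm y''\|\le1$, contrary to the parallelogram law. ∎

## 7. Feasible sets and optimal values.

The restriction on width disappears if we observe only the objective and finitely many decisions. A **computable CILP** is a problem

$$\min\sum_j a_{0j}x_j\quad\text{subject to}\quad\sum_j a_{ij}x_j\le b_i\ \ (i\ge1),\qquad|x_j|\le\bar x_j\ \ (j\ge1),$$

with scalar variables and computable rational data. We also require computable rationals $\tau_{iN}\ge\sum_{j>N}|a_{ij}|\bar x_j$ that tend to zero as $N\to\infty$, for each $i\ge0$. Its **$k$-profile** is the set of vectors $(\sum_ja_{0j}x_j,x_1,\dots,x_k)$ with $x$ feasible.

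A stationary program with rational $\alpha$ and $x_0$ is a computable CILP. This remains true if some entries of $x_0$ are treated as variables in $[-1,1]$.

**Lemma 7.1.** *The $k$-profile of a computable CILP is an effectively closed convex set.*

*Proof.* For $N\ge k$, let $K_N$ be the projection onto $(r,x_1,\dots,x_k)$ of the polytope

$$\Bigl|r-\sum_{j\le N}a_{0j}x_j\Bigr|\le\tau_{0N},\qquad\sum_{j\le N}a_{ij}x_j\le b_i+\tau_{iN}\ \ (1\le i\le N),\qquad|x_j|\le\bar x_j\ \ (j\le N).$$

Fourier–Motzkin elimination computes $K_N$, and $K_N$ contains the profile. Conversely, suppose a point lies in every $K_N$. Extend its witnesses by zeros and pass to a componentwise convergent subsequence. By dominated convergence, the limit is a feasible solution that maps to the given point. ∎

**Theorem 7.2.** *Let $k\ge0$, and let $(P,c)$ be the program of Theorem 6.1 for width $k+1$. For $K\subseteq[-1,1]^{k+1}$, the following are equivalent.*

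*(i) $K$ is an effectively closed convex set.*

*(ii) $K$ is the $k$-profile of a computable CILP.*

*(iii) There is a rational $x_0$ such that, for every $\alpha$, the map $x\mapsto(f_\alpha(x),\text{ last }k\text{ entries of }x_1)$ is an affine homeomorphism from $\mathcal F(x_0)$ onto $K$.*

*(iv) There is a rational $z$ such that, for every $\alpha$,*
$$K=\{(f_\alpha(x),\theta):\theta\in[-1,1]^k,\ x\in\mathcal F(z,\theta)\}.$$

*Proof.* Each of (iii) and (iv) implies (ii), by taking $\alpha=1/2$ and ordering the variables suitably. Lemma 7.1 shows that (ii) implies (i).

Suppose $K=\bigcap_tK_t$ as in (i). Consider the staircase program with $y_t=(r_t,\theta_t)\in[-1,1]^{k+1}$, objective $r_1$, and constraints $y_t\in K_t$ for $t\ge1$ and $y_t=y_{t-1}$ for $t\ge2$. It satisfies (A1)–(A3), and its solutions are the constant sequences with value in $K$. Theorem 6.1 with $y_0=0$ gives (iii). Adding the constraint $\theta_1=\theta_0$ and taking $y_0=(0,\theta)$ gives (iv). ∎

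Thus, after scaling, every computable CILP shares with a stationary program both its optimal value and the optimal choices of any prescribed finite set of variables.

**Corollary 7.3 (Values and value functions).** *For a function $\psi:[-1,1]^k\to\mathbb R$, the following are equivalent.*

*(i) $\psi(\theta)=f_\alpha^*(z,\theta)$ for some stationary program and some rational $\alpha$ and $z$.*

*(ii) $\psi$ is bounded and is the pointwise supremum of a computable sequence of rational affine functions.*

*In particular, the optimal values of feasible stationary programs with rational $\alpha$ and $x_0$ are exactly the lower semicomputable real numbers.*

*Proof.* Assume (i). Then $\psi$ is bounded because $P$ is bounded. By Lemma 7.1, the attainable pairs $(f_\alpha(x),\theta)$ form the intersection of a computable sequence of rational polytopes $K_N$, which we may take to be decreasing. On the cube, $\min\{r:(r,\theta)\in K_N\}$ is the maximum of finitely many rational affine functions, read off from the inequalities of $K_N$. By compactness, these minima increase to $\psi(\theta)$.

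Assume (ii), and choose a positive integer $M\ge\sup|\psi|$. Apply Theorem 7.2(iv) to the set $\{(r,\theta)\in[-1,1]^{k+1}:Mr\ge\psi(\theta)\}$, and multiply $c$ by $M$. The last assertion is the case $k=0$. ∎

## 8. A program without computable solutions.

We first build a nonstationary example of width two. Its variables are $y_t=(p_t,q_t)$, its initial state is $(0,0)$, and its basic constraints are

$$|p_t|\le\frac{p_{t-1}+2}{3},\qquad q_t=\frac{q_{t-1}+4p_{t-1}+4}{9}.\tag{8.1}$$

Induction gives $p_t^2\le q_t\le1$ for every solution. Each sequence of signs $\sigma_1,\sigma_2,\dots$ defines a **pure solution** by $p_t=\sigma_t(p_{t-1}+2)/3$ and $q_t=p_t^2$.

The next lemma says that one inequality in period $t$ can prescribe the signs in any window of periods ending at $t$, while all earlier signs remain free.

**Lemma 8.1 (Retroactive cuts).** *Given $1\le k\le t$ and signs $\sigma_k,\dots,\sigma_t$, one can compute a rational linear inequality in $(p_t,q_t)$ such that:*

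*(i) every pure solution with these signs in periods $k,\dots,t$ satisfies it;*

*(ii) every solution of (8.1) that satisfies it has $\sigma_jp_j\ge1/3$ for $k\le j\le t$.*

*Proof.* For an interval $I$ with endpoints $a$ and $b$, let $L_I(p,q)=q-(a+b)p+ab$. Put $I_{k-1}=[-1,1]$ and $I_j=\sigma_j(I_{j-1}+2)/3$ for $k\le j\le t$. Then $\sigma_jI_j\subseteq[1/3,1]$. The required inequality is

$$L_{I_t}(p_t,q_t)\le0.$$

A pure solution with the given signs has $p_t\in I_t$. Since $L_I(p,p^2)=(p-a)(p-b)$, this proves (i).

For (ii), let $I_{j-1}=[a,b]$. We have $a+b+4>0$ and $\sigma_jp_j\le(p_{j-1}+2)/3$. Therefore

$$\begin{aligned}9L_{I_j}(p_j,q_j)&=9q_j-3(a+b+4)\sigma_jp_j+(a+2)(b+2)\\&\ge q_{j-1}+4p_{j-1}+4-(a+b+4)(p_{j-1}+2)+(a+2)(b+2)\\&=L_{I_{j-1}}(p_{j-1},q_{j-1}).\end{aligned}$$

Working backward from $t$, we obtain $L_{I_j}(p_j,q_j)\le0$ for $k\le j\le t$. Since $p_j^2\le q_j$, also $L_{I_j}(p_j,p_j^2)\le0$. Hence $p_j\in I_j$. ∎

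Say that an algorithm **locates** a set $\mathcal S$ of sequences if, on every input $t$, it returns a rational vector within $1/4$, in the maximum norm, of $x_t$ for some $x\in\mathcal S$. The element $x$ may depend on $t$, so this asks much less than computing an element of $\mathcal S$. A randomized algorithm also reads an infinite sequence of fair coin tosses, shared by all inputs.

**Proposition 8.2.** *There is a feasible computable staircase program of width two, with initial state $(0,0)$, whose feasible region no randomized algorithm locates with positive probability.*

*Proof.* Enumerate the randomized algorithms as $M_1,M_2,\dots$. When $M_e$ returns a vector on input $k$, call the sign of its first entry the *guess* of $M_e$ for period $k$, counting zero as positive.

We construct $Q_t$ in stage $t$. It consists of the cube bounds, the constraints (8.1), and at most one cut. All costs are zero. Each period is *free* until it is assigned a sign, and an assigned sign never changes. Each index $e$ may be *retired* once.

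In stage $t$, call an unretired index $e\le t$ *ready* if both of the following hold:

- At least $e$ of the periods $1,\dots,t$ are free. Let $k$ be the $e$th of them.
- For some sign $\varepsilon$, with probability at least $1/4$, the algorithm $M_e$ halts on input $k$ within $t$ steps and guesses $\varepsilon$.

This can be checked by trying all $2^t$ strings of tosses. If no index is ready, add no cut. Otherwise retire the least ready index, and let $k$ and $\varepsilon$ be its period and sign. Assign $\sigma_k=-\varepsilon$, and assign $+1$ to every free period in $k+1,\dots,t$. All of $\sigma_k,\dots,\sigma_t$ are now defined. Add their cut from Lemma 8.1 to $Q_t$.

The resulting program is computable. Give the sign $+1$ to the periods that remain free forever. By Lemma 8.1(i), the corresponding pure solution satisfies every cut, so the program is feasible.

Suppose some algorithm locates the feasible region with positive probability. This event is a countable intersection of open sets of toss sequences, so it is measurable. By the Lebesgue density theorem, its conditional probability exceeds $3/4$ given some finite initial string of tosses. Building that string into the algorithm gives an $M_e$ that succeeds with probability greater than $3/4$.

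If $e$ is retired, with period $k$ and sign $\varepsilon$, then every feasible solution has $\varepsilon p_k\le-1/3$ by Lemma 8.1(ii). An output with guess $\varepsilon$ is then at distance at least $1/3$ from every feasible $y_k$. So $M_e$ fails with probability at least $1/4$, a contradiction.

Hence $e$ is never retired. After some stage no smaller index is retired either. From then on, signs are assigned only by indices greater than $e$, and these do not touch the first $e$ free periods. Each stage brings a new free period, so the $e$th free period eventually exists and remains equal to some fixed $k$.

The algorithm $M_e$ halts on $k$ with probability greater than $3/4$. Thus $e$ is ready in all sufficiently late stages. In such a stage some index at most $e$ is retired, again a contradiction. ∎

**Theorem 8.3 (No computable feasible solution).** *There are a rational polytope $P$ and a rational initial state $x_0$ such that $\mathcal F(x_0)$ is nonempty, but no randomized algorithm locates $\mathcal F(x_0)$ with positive probability. In particular, $\mathcal F(x_0)$ has no computable element.*

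*Proof.* Apply Theorem 6.1 to the program of Proposition 8.2. Suppose an algorithm locates $\mathcal F(x_0)$. On input $k$, compute $t_k$, run the algorithm on $t_k$, and keep the last two coordinates. This locates the feasible region of Proposition 8.2. ∎

## 9. Examples.

Theorem 8.3 shows that the problem of finding a starting solution, raised in [6], has no general algorithmic answer even for stationary programs. We now give two examples in which a starting solution is available. The first concerns (P2) and (P3).

**Theorem 9.1.** *There is a stationary program with a rational initial state whose feasible region is a line segment with a computable endpoint, and for which the following holds for every $\alpha\in(0,1)$. No uniformly computable sequence of feasible solutions has objective values converging to the optimum.*

*Proof.* Let $\lambda\in(0,1)$ be lower semicomputable but not computable. Apply Theorem 7.2(iii) with $k=0$ and $K=[\lambda,1]$. The feasible region is a segment and the optimal value is $\lambda$. The endpoint of value 1 corresponds to the constant sequence $y_t=1$. It is computed by running the controller and the registers in rational arithmetic.

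Let $x^m$ be uniformly computable and feasible. By Theorem 6.1(ii), the numbers $f_\alpha(x^m)=c^\top x_1^m\ge\lambda$ are uniformly computable. If they converged to $\lambda$, we could enumerate rational upper bounds on $\lambda$ that come arbitrarily close to it. Together with the lower bounds, these would compute $\lambda$. ∎

Geometrically, one pivot solves this program. The obstruction is that the step length of that pivot cannot be approximated from the feasible side.

The second example concerns (P4) and rates of convergence, and here feasibility causes no difficulty. We say that a program has **complete recourse** if every feasible finite initial sequence extends to a feasible infinite one. It is **strictly feasible** if some solution satisfies all inequalities with a uniform positive slack. As in [6], we measure distances in a weighted Hilbert norm, $\|x\|^2=\sum_t\delta^{2t}\|x_t\|_2^2$, for any fixed $\delta\in(0,1)$.

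**Theorem 9.2.** *There is a strictly feasible stationary program with complete recourse and a rational initial state that has the following properties for every $\alpha\in(0,1)$.*

*(i) The optimal value is 0, and there are uniformly computable feasible iterates whose values decrease geometrically to 0.*

*(ii) The set $\mathcal F^*$ of optimal solutions has no computable element.*

*(iii) There are no uniformly computable iterates $x^m$, feasible or not, and no computable rationals $\epsilon_m\to0$, such that $\operatorname{dist}(x^m,\mathcal F^*)\le\epsilon_m$ for all $m$.*

*Proof.* Take $P$ and $x_0$ from Theorem 8.3, and write $P$ as finitely many rational affine inequalities $\ell_i\le0$. Choose an integer $L$ with $P\subseteq(-L,L)^{2n}$, and a positive integer $M$ that bounds every $\ell_i$ on $[-L,L]^{2n}$. Add a scalar variable $\eta_t$ with $\eta_0=M+1$. Minimize $(1-\alpha)\sum_t\alpha^{t-1}\eta_t$ subject to

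$$x_t\in[-L,L]^n,\qquad0\le\eta_t\le M+2,\qquad\eta_t\ge\ell_i(x_{t-1},x_t)\ \text{ for all }i.$$

The choice $x_t=0$, $\eta_t=M+1$ is available from every state in the box. This gives complete recourse and strict feasibility. The solutions of value zero are those with $x\in\mathcal F(x_0)$ and $\eta_t=0$ for $t\ge1$. These form $\mathcal F^*$, so Theorem 8.3 gives (ii).

For (i), solve a finite linear program to find rational $x_1,\dots,x_m$ with $(x_{t-1},x_t)\in P$ for $t\le m$. Put $\eta_t=0$ in these periods, and continue with $x_t=0$ and $\eta_t=M+1$. The value of this solution is $(M+1)\alpha^m$.

For (iii), suppose such iterates and bounds exist, and fix a rational $\delta'\in(0,\delta]$. Given $t$, search for an $m$ with $\epsilon_m<(\delta')^t/8$. The period-$t$ component of the $m$th iterate is then within $1/8$ of that of an optimal solution. Computing it to accuracy $1/8$ locates $\mathcal F(x_0)$, contrary to Theorem 8.3. ∎

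By compactness, the iterates in (i) do approach $\mathcal F^*$, which is the kind of convergence considered in [6, Theorem 8.4]. Part (iii) says that no computable bound describes how fast they do so. Taking $\alpha$ rational, we also see that this program has no Hölder error bound $\operatorname{dist}(x,\mathcal F^*)\le K(f_\alpha(x)-f_\alpha^*)^\nu$ on its feasible region, for any $K,\nu>0$.

## 10. Conclusion.

For staircase programs of bounded width with rational data, bounded variables and summable costs, stationarity restricts neither the geometry of the feasible region nor the objective. The whole stream of data can be carried by the initial state, and a discounted budget makes linear constraints decode it exactly. A general simplex theory for stationary programs would therefore have to contain the nonstationary theory. A finitely implementable method for the whole class does not exist.

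These results do not conflict with convergence theorems that assume network structure, Markov structure, total unimodularity or nondegeneracy [5, 6, 8, 17, 22, 23]. Our construction need not preserve such algebraic properties. It also stretches time and uses many variables per period. Two questions remain open here. What is the smallest dimension of a stationary program with no computable feasible solution? Which conditions on $P$ guarantee a computable sequence of pivots that converges to an optimal solution?

## Appendix A. Proof of Lemma 4.3.

The initial state has label NEXT and type hold, and it is never visited again. Every other state has label WAIT, except when we say that the controller *displays* a letter, which it does for one step. Signs reach the controller one per step with a fixed delay. Its finite memory can therefore keep track of block boundaries, both at the start and after each transfer. The first sign of $A_0$ selects one of two modes.

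*Arbitrary words.* Encode the instructions by blocks of signs of a common length. Let the rest of $A_0$ list the blocks of $\omega_2,\omega_3,\dots$. The controller displays each letter once it has read the corresponding block, and it continues reading as it does so. It never transfers, so the run is proper.

*Computable words.* Fix a one-tape Turing machine $\mathcal T$ which, started on the text of an algorithm for $\omega$, runs forever and announces $\omega_2,\omega_3,\dots$ in order. It announces a letter by spending one step in a state reserved for that letter.

Write a configuration of $\mathcal T$ as a finite word between two end markers, with the state attached to the scanned symbol. To form the successor, add a blank at each end inside the markers and perform one move. Each tape symbol of the successor depends only on three consecutive symbols of the blank-padded word. The same is true when both words are read backward. Encode symbols by blocks of signs of a common length. After the mode sign, let $A_0$ hold the initial configuration followed by the empty stack.

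The controller works in passes. In one pass it reads a configuration from $A$ and pushes the successor onto $B$. Signs waiting to be pushed are kept in a queue in its finite memory, and one is pushed in every step in which the queue is nonempty. The controller produces one block for each block read, apart from a bounded number of blocks at the two ends. The queue therefore has bounded length.

Once the closing marker has been read, $A$ is empty. The controller then ignores its input, finishes pushing, displays the announced letter if there is one, and transfers. Stack $A$ now holds the successor in reverse order, with each block reversed, followed by the empty stack. One bit of memory records the orientation, and alternate passes use the mirrored code and the mirrored rule of $\mathcal T$.

Every pass is finite, and every transfer takes place with $A$ empty. The run is therefore proper, and its labels form a padding of $\omega$. The stack $A_0$ is finite and is obtained directly from the algorithm for $\omega$. ∎
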